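# The Graph Limit of the Synthetic Network Built from a Differentially Private Bi-degree Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy bi-degree sequence can be made graphical by a directed Havel–Hakimi algorithm, which also returns a synthetic directed graph. We ask what this graph looks like. For nearly graphical inputs with degrees between $\eta n$ and $(1-\eta)n$, every subsequential graph limit has one explicit form. A node links to all nodes above some in-degree rank and to an arc of a circle, and the circle is created by the tie-breaking rule. Now suppose that the data follow the $p_0$ model with bounded parameters, and that the privacy parameter satisfies $\epsilon_n\gg\log n/n$. Then the synthetic graph never has the subgraph densities of the original. If the degree profile converges and a non-resonance condition holds, the arcs are uniformly placed, which determines the limit of every subgraph density. The Erdős–Rényi case needs no such condition. There, for edge probability $p\le1/2$, the bi-fan density tends to $2p^3/3$ instead of $p^4$. Finally, for $n^{-1/2}\ll\epsilon_n=O(1)$, we find the limit law of the largest denoising error, which has order $\sqrt n/\epsilon_n$ with probability tending to one half.

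## 1 Introduction

A curator who cannot publish a sensitive network may publish a synthetic one. A simple way to do so under differential privacy [Dwork et al. (2006)] is to add noise to the degrees and then build a graph whose degrees are close to the noisy ones. An analyst who receives this graph will count its motifs and inspect its spectrum. It is therefore important to know which of its features come from the construction.

Hay et al. (2009) released noisy degree partitions and post-processed them. Karwa and Slavković (2016) projected a noisy degree sequence onto the graphical sequences by a variant of the algorithm of Havel (1955) and Hakimi (1962). Yan (2021) treated directed graphs, using the directed form of that algorithm [Kleitman and Wang (1973), Erdős et al. (2010)], and proposed the resulting graph as a tool for inferring graph structure. Later work compares mechanisms and gives minimax rates [e.g., Sun et al. (2025), Mandal and Nandy (2026)]. These results concern the degrees and their parameters. They do not describe the graph that the algorithm builds.

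Graph limits are known for uniformly random graphs with given degrees [Chatterjee et al. (2011), Mehrdad (2026); see also Barvinok (2010) for binary matrices]. They are also known for threshold graphs, which are determined by their degrees [Diaconis et al. (2008)]. Asymptotic work on the Havel–Hakimi algorithm concerns quantities such as its residue [e.g., Davila (2026)]. We know of no limit theorem for the graph it constructs from a general dense sequence.

In this paper, we obtain such a theorem for the directed algorithm. There are three main results. First, for dense and nearly graphical inputs, we identify all subsequential limits up to the law of one angle, which we call the phase. It follows that under the $p_0$ model with bounded parameters, a fixed pattern on 15 nodes has positive density in the original graph and vanishing density in the synthetic one. Second, under that model we prove that the phase is uniform when a certain rotation number is almost everywhere irrational, and also in the Erdős–Rényi case. Third, for moderate noise, we show that the algorithm places any surplus of noisy out-degree on a single node. This corrects an error bound in Yan (2021).

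Two ingredients have classical origins. That the greedy rule balances the residual degrees underlies the theorem of Gale (1957) and Ryser (1957). The concave majorant that describes this balancing is familiar from sticky particle systems [Brenier and Grenier (1998)]. The main work here is to find the structure among tied nodes, which the residual profile does not show.

Section 2 describes the release, the algorithm and the limiting kernel. Section 3 states the limit theorems, and Section 4 treats the denoised degrees. Section 5 gives examples and Section 6 a discussion. The proofs of the theorems are in the Appendix.

## 2 The synthetic graph from a differentially private bi-degree sequence

### 2.1 The model and the release

Let $G_n$ be a simple directed graph on $n$ nodes, with adjacency matrix $(A_{ij})$ and out- and in-degrees $d=(d^+,d^-)$. In the $p_0$ model the $A_{ij}$, $i\ne j$, are independent, and
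$$\mathbb P(A_{ij}=1)=\sigma(\alpha_i+\beta_j),\qquad \sigma(x)=\frac{e^x}{1+e^x}.$$
The curator releases $z=d+e$. The $2n$ entries of $e$ are independent integers with $\mathbb P(e_i^\pm=x)\propto\lambda_n^{|x|}$, where $\lambda_n=e^{-\epsilon_n/2}$. This release is $\epsilon_n$-edge differentially private, and so is anything computed from it.

**Condition 1.** The graph follows the $p_0$ model, the parameters are bounded uniformly in $n$, and $n\epsilon_n/\log n\to\infty$.

Under Condition 1, fix $\eta>0$ such that all edge probabilities lie in $[2\eta,1-2\eta]$. Hoeffding's inequality and the tail of the noise give
$$\|z-d\|_\infty+\|z-\mathbb Ed\|_\infty=o_p(n).\tag{1}$$

### 2.2 The algorithm

We study Algorithm 2 of Yan (2021). Renumber the nodes so that $z_1^+\ge\dots\ge z_n^+$, with equal values kept in their original order. Node $j$ starts with residual in-degree $z_j^-$. At step $t=1,\dots,n$, node $t$ sends edges to the $z_t^+$ other nodes with the largest positive residuals, or to all of them if there are fewer. The residuals of these nodes then fall by one. The output is the graph $\widehat G_n$, with bi-degree sequence $\hat d$.

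Equal residuals are ordered by decreasing out-degree. This may refer to the original out-degree, or to the remaining one as in Erdős et al. (2010). We resolve any further tie in the order of processing. The two readings then give the following priority orders at step $t$:
$$1,2,\dots,n\quad(\kappa=0),\qquad\qquad t+1,\dots,n,1,\dots,t-1\quad(\kappa=1).$$
All results hold for both values of $\kappa$.

### 2.3 The limiting kernel

**Condition 2.** After renumbering, the empirical distribution of $(t/n,\,z_t^+/n,\,z_t^-/n)$, $1\le t\le n$, converges weakly to a nonrandom law $\mu$. If $z$ is random, the convergence is in probability.

By (1), Condition 2 holds under Condition 1 if the empirical distribution of $(\alpha_i,\beta_i)$ converges and the limit law of $\alpha$ has no atoms. It also holds if all edge probabilities equal a fixed $p$.

Write $\mu$ as the law of $(S,a(S),b(Y))$, where $a$ and $b$ are nonincreasing and $S,Y$ are uniform on $(0,1)$. Thus $S$ and $Y$ are the out-degree and in-degree ranks of a random node. They may be dependent. For $s,y\in[0,1]$, put
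$$\Gamma_s(y)=\int_0^y b(u)\,du-\int_0^s\min\{y,a(v)\}\,dv,$$
and let $\Phi_s$ be the least concave majorant of $\Gamma_s$ on $[0,1]$.

Call $s$ *pooled* if $a(s)$ lies in an open interval on which $\Phi_s$ is affine. Let $\mathcal P$ be the set of pooled $s$. For $s\in\mathcal P$, let $(l_s,m_s)$ be the largest such interval, called the *pool*, and define
$$p_s=\frac{a(s)-l_s}{m_s-l_s}\in(0,1),\qquad F_s(u)=\mathbb P(S\le u\mid l_s<Y<m_s).$$
The function $F_s$ is continuous. For $s\notin\mathcal P$, put $l_s=m_s=a(s)$, $p_s=0$ and $F_s=0$.

A node of the limit is a triple $(s,y,\phi)$, with *phase* $\phi\in\mathbb R/\mathbb Z$. Writing $\langle\cdot\rangle$ for the fractional part, define
$$W\big((s,y,\phi),(s',y',\phi')\big)=\mathbf 1\{y'\le l_s\}+\mathbf 1\{l_s<y'<m_s\}\,\mathbf 1\{\langle\phi-F_s(s')\rangle<p_s\}.\tag{2}$$
So a sender links to every node ranked ahead of its pool, and to none ranked behind it. The members of the pool sit on a circle in the order of their *out*-degrees, and the sender links to an arc of length $p_s$ ending at $\phi$.

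For a loopless directed graph $H$ on $k$ nodes, let $\operatorname{den}(H,G)$ be the fraction of maps from the nodes of $H$ to those of $G$ that send edges to edges. For a law $\nu$ on triples, let
$$\operatorname{den}(H,\nu)=\int\prod_{(u,v)\in E(H)}W(\omega_u,\omega_v)\,d\nu(\omega_1)\cdots d\nu(\omega_k).$$
Convergence of all these densities is the usual convergence of dense directed graphs [Diaconis and Janson (2008)].

**Remark 1.** On an interval where $b$ is constant, $\Gamma_s$ is convex, so $\Phi_s$ is affine. Hence neither $l_s$ nor $m_s$ lies inside such an interval. It follows that $F_s$ and $W$ depend on the in-degree rank only through $b(Y)$, up to null sets. The choice of $Y$ in the representation of $\mu$ is therefore immaterial.

## 3 Asymptotic properties of the synthetic graph

The idea of the proof is as follows. We absorb the tie-breaking rule into the fractional parts of the residuals. Each step then lowers the highest particles of a system on the line by one, and two distant particles approach each other whenever a step separates them. Counting these separations shows that, at almost every step, nearly the whole pool lies in a window of length one. Read modulo one, this window is the circle in (2).

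**Theorem 1.** *Let $z$ be nonrandom, with all entries in $[\eta n,(1-\eta)n]$ for some fixed $\eta>0$. Assume that $z$ is within $L_1$ distance $o(n^2)$ of the bi-degree sequence of some directed graph, and that Condition 2 holds. Then every subsequence has a further subsequence along which*
$$\operatorname{den}(H,\widehat G_n)\to\operatorname{den}(H,\nu)\quad\text{for all }H.$$
*Here $\nu$ is the law of a triple $(S,Y,\Psi)$ in which $S$ and $Y$ are uniform and $(S,a(S),b(Y))$ has law $\mu$.*

The form of $W$ already rules out consistency. Consider five receivers, and one sender for each of the ten pairs of receivers. Let $\pi(G)$ be the fraction of 15-tuples of nodes in which each sender links to its own pair and to none of the other three receivers.

**Corollary 1.** *Under Condition 1 alone, $\pi(\widehat G_n)\to0$ in probability, while $\pi(G_n)\ge\eta^{50}$ with probability tending to one.*

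It remains to find the law of the phase. From one step to the next, the phase advances by about $p_s$. When $p_s$ is irrational, this rotation equidistributes, and the randomness of the processing order makes the phase independent of the sender's own in-degree. When $p_s$ is rational, the answer depends on lower-order terms in the degrees.

**Theorem 2.** *Assume Conditions 1 and 2, and one of the following:*

*(i) (non-resonance) $p_s$ is irrational for almost every $s\in\mathcal P$;*

*(ii) all edge probabilities equal a fixed $p\in(0,1)$.*

*Let $\nu_0$ be the law of $(S,Y,\Psi)$ with $\Psi$ uniform and independent of $(S,Y)$. Then, for every $H$,*
$$\operatorname{den}(H,\widehat G_n)\to\operatorname{den}(H,\nu_0)\quad\text{in probability.}$$

**Remark 2.** Assumption (i) holds whenever $a$ is strictly decreasing and $b$ takes finitely many values. In that case $l_s$ and $m_s$ take finitely many values on $\mathcal P$, by Remark 1. Further cases are given in Section 5.2.

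**Remark 3.** The limit does not depend on $\epsilon_n$, and the proofs also apply when no noise is added. The distortion is caused by the construction, so a larger privacy budget does not reduce it.

## 4 The denoised bi-degrees

The same dynamics show where the algorithm changes the noisy degrees. Let
$$\Delta=\sum_i z_i^+-\sum_i z_i^-,\qquad \varsigma_n^2=\operatorname{Var}\Delta=\frac{4n\lambda_n}{(1-\lambda_n)^2}.$$
For bounded $\epsilon_n$, the standard deviation $\varsigma_n$ has order $\sqrt n/\epsilon_n$. Write $x_+=\max(x,0)$ and $x_-=(-x)_+$.

**Theorem 3.** *Assume Condition 1, $\epsilon_n=O(1)$ and $\sqrt n\,\epsilon_n\to\infty$. There is a constant $C=C(\eta)$ such that, with probability tending to one, the last node processed satisfies*
$$|\hat d_n^+-z_n^++\Delta_+|\le C,$$
*and every other coordinate of $\hat d-z$ is at most $C$ in absolute value. Consequently $\|\hat d-d\|_\infty/\varsigma_n$ converges in distribution to $\max(Z,0)$, where $Z$ is standard normal.*

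**Remark 4.** Theorem 4 in the arXiv version of Yan (2021) bounds $\|\hat d-d\|_\infty$ by $4\log n/\epsilon_n$ with probability at least $1-4/n$. Theorem 3 shows that this bound fails for the output of the algorithm, with asymptotic probability at least one half. The $L_1$ projection is not unique, and we make no such claim about other minimizers. The simulations in that paper show that the denoised estimator behaves poorly at the two nodes of smallest expected out-degree, which agrees with Theorem 3.

## 5 Examples

### 5.1 The Erdős–Rényi graph

Suppose that all edge probabilities equal $p$. Then $\Gamma_s(y)=py-s\min(y,p)$ is convex. Every $s$ is pooled, with pool $(0,1)$, $p_s=p$ and $F_s(u)=u$. The limit is thus a random arc graph. Each node has an independent uniform point and arc of length $p$ on the circle, and $i\to j$ when the arc of $i$ covers the point of $j$.

The bi-fan [Milo et al. (2002)] consists of two senders that both link to two receivers. Its limiting density is the mean squared overlap of two random arcs. For $p\le1/2$, this is $2\int_0^p(p-x)^2dx$. We obtain the following limits in probability.

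| Statistic | Original graph | Synthetic graph |
|---|---|---|
| Density of mutual pairs | $p^2$ | $p^2$ |
| Density of cyclic or of transitive triangles | $p^3$ | $p^3$ |
| Density of bi-fans ($p\le 1/2$) | $p^4$ | $2p^3/3$ |
| Second singular value of the adjacency matrix, divided by $n$ | $0$ | $\sin(\pi p)/\pi$ |

The first two rows hold because these patterns become forests when each node is split into a sender and a receiver. For the last row, the densities of alternating cycles are the even power sums of the normalized singular values. The singular values of the arc kernel are $p$ and $|\sin(\pi kp)/(\pi k)|$, $k\in\mathbb Z\setminus\{0\}$.

An analyst who checks reciprocity and triangles would therefore see nothing unusual. One who examines bi-fans or the spectrum would find strong structure that the data do not have.

The randomness of the input matters here. For the constant input $z\equiv n/2$ with $\kappa=0$, formula (6) below shows that the phase asymptotically takes two antipodal values. The bi-fan density then tends to $1/8$ instead of $1/12$.

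### 5.2 Uniformly spread parameters

Suppose that the empirical distribution of $(\alpha_i,\beta_i)$ converges, and that both marginals of the limit are uniform on $[0,L]$ for a fixed $L>0$. This covers the linear design of Yan (2021) with fixed $L$. After conditioning on the parameters, it also covers the experiment with uniform parameters in Section 4 of that paper. We verify assumption (i) of Theorem 2.

Here $a(s)=b(s)=\int_0^1\sigma(L(1-s)+Lv)\,dv$. This function extends to an analytic decreasing bijection from $\mathbb R$ to $(0,1)$, with $-1<a'<0$ and $a(1)>1/2$. The derivative $\Gamma_s'$ decreases on $(0,a(s))$, increases on $(a(s),a(0))$, and then decreases again. So every $s\in(0,1)$ is pooled, and its pool $(l,m)$ contains $[a(s),a(0)]$.

Let $c=c(s)$ be the slope of $\Phi_s$ on the pool. Then $l=0$ or $b(l)=c+s$, and $m=1$ or $b(m)=c$. Moreover,
$$\int_l^m(b-c)+sl=\int_0^s a .$$
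Implicit differentiation gives $c'=-p_s$, so $l$ is nonincreasing and $m$ is nondecreasing. Thus $(0,1)$ splits into at most three intervals on which the alternatives are fixed and $p_s$ is analytic.

If (i) fails, then $p_s$ equals a constant $p$ on one of these intervals. On it,
$$c=c_0-ps,\qquad a(s)=(1-p)l+pm .$$
The case $l=0$ is impossible, because $a$ strictly decreases. So $l=b^{-1}(c_0+(1-p)s)$. Continue the identity analytically to larger $s$. Then $l\to-\infty$ at a finite time, while $a$ stays bounded. Hence $m=b^{-1}(c_0-ps)$, and $m$ must tend to $+\infty$ at the same time, which forces $c_0=p$. Both divergences are logarithmic with coefficient $1/L$, so they cancel only if $p=1/2$. But then $b(m)=(1-s)/2<b(1)$, which contradicts $m\le1$.

## 6 Discussion

The synthetic graph reproduces the degree profile, but it also carries a geometry of its own. Its motif counts should be compared with $\operatorname{den}(H,\nu_0)$, when Theorem 2 applies, and not with their values under the $p_0$ model. A curator who wants the model's subgraph densities can instead sample from the model at a uniformly consistent private estimate, at no further privacy cost.

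Several questions remain. When $p_s$ is rational on a set of positive measure, we have determined the phase law only in the Erdős–Rényi case. Our results also require dense graphs and bounded parameters. Finally, the undirected algorithm deletes each processed node from the pool, so its limit needs a separate analysis.

## Appendix: Proofs

Throughout, $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. The deterministic lemmas assume that all entries of $z$ lie in $[\eta n,(1-\eta)n]$. We transfer them to random $z$ by the usual principle: a sequence converges in probability if and only if every subsequence has an almost surely convergent further subsequence.

### A.1 The particle system

Consider the *free run*, in which residuals may become negative and step $t$ always selects a set $N_t$ of $z_t^+$ nodes other than $t$. Let $r_j(t)$ be the residual after step $t$, with $r_j(0)=z_j^-$.

Nodes with positive residual are selected first. By induction, the residuals of the actual algorithm are therefore $r_j(t)_+$. The actual algorithm omits exactly those edges of the free run that enter a node of nonpositive residual. Up to step $t$, there are $\sum_j r_j(t)_-$ such edges.

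Define
$$x_j(t)=r_j(t)-j/n-\kappa\mathbf 1\{j\le t\}.$$
At any time, the offsets $x_j-r_j$ differ by less than one, and they list the nodes in priority order. Hence $N_t$ consists of the $z_t^+$ nodes $j\ne t$ with the largest $x_j(t-1)$. At step $t$, these particles fall by one and particle $t$ falls by $\kappa$. Always $x_j\equiv-j/n\pmod 1$. We say that a step *separates* two nodes if it selects exactly one of them.

**Lemma 1.** *(a) For $v\le t$, we have $r_i(t)-r_j(t)\le(r_i(v)-r_j(v))_++3$.*

*(b) For $K\ge1$, at most $K+2$ steps $t\notin\{i,j\}$ separate $i$ and $j$ while $1<|x_i(t-1)-x_j(t-1)|\le K$.*

*(c) Suppose that $r_i(t)\ge r_j(t)+4$ for all $i\in U$ and $j\in V$, and put $w=n-|U|-|V|$. Then for each $v\le t$, the set $N_v$ contains $U\setminus\{v\}$ or is disjoint from $V$. In particular,*
$$|N_v\cap U|\ge\min(|U|,z_v^+)-w-1.$$

*Proof.* For $i\ne j$, the difference $D=x_i-x_j$ is never an integer. Steps $i$ and $j$ each change it by at most one. Any other step changes it only by separating the pair, and then the higher particle falls. In that case $|D|$ decreases by one if $|D|>1$, and stays below one otherwise.

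So $\max(D,1)$ and $\lfloor|D|\rfloor$ are nonincreasing, apart from two increases of at most one. The first fact gives (a), since $|D-(r_i-r_j)|<1$ and the residuals are integers. The second gives (b). In (c), part (a) shows that $r_i(v-1)>r_j(v-1)$ for all $i\in U$ and $j\in V$, and the claim follows. ∎

### A.2 The residual profile and the arcs

In this section and the next, assume the hypotheses of Theorem 1. Let $ny_j$ be the rank of $z_j^-$ in decreasing order, with ties broken arbitrarily. Then $n^{-1}\sum_j|z_j^-/n-b(y_j)|\to0$. Pass to a subsequence along which the empirical distribution of $(j/n,y_j)$ converges. By Remark 1, we may take its limit to be the law of $(S,Y)$. Let $\rho_s$ be the left derivative of $\Phi_s$.

**Lemma 2.** *If $s\in(0,1]$ and $t/n\to s$, then $n^{-1}\sum_j|r_j(t)/n-\rho_s(y_j)|\to0$.*

*Proof.* By Lemma 1(a), the bounded map $y_j\mapsto r_j(t)/n$ is within $3/n$ of a nonincreasing function. By Helly's theorem, it suffices to identify each subsequential limit $\rho$. Put $\Phi(y)=\int_0^y\rho$.

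For $U=\{j:y_j\le y\}$,
$$\sum_{j\in U}r_j(t)=\sum_{j\in U}z_j^--\sum_{v\le t}|N_v\cap U|.\tag{3}$$
Since $|N_v\cap U|\le\min(|U|,z_v^+)$, we get $\Phi\ge\Gamma_s$, with equality at $0$ and $1$.

Suppose that $\rho$ is not constant on any neighborhood of $y\in(0,1)$. For small $\delta>0$ and large $n$, Lemma 1(c) applies to $U=\{j:y_j\le y-\delta\}$ and $V=\{j:y_j\ge y+\delta\}$. Then (3) gives $\Phi(y-\delta)\le\Gamma_s(y-\delta)+2\delta$. Letting $\delta\to0$, we obtain $\Phi(y)=\Gamma_s(y)$.

Thus $\Phi$ is a concave majorant of $\Gamma_s$ that is locally affine wherever it exceeds $\Gamma_s$. It is therefore the least one. ∎

Let $j_t$ be the last node selected at step $t$, that is, the member of $N_t$ with the smallest $x_j(t-1)$. Put
$$\tau_t=x_{j_t}(t-1),\qquad\phi_n(s)=F_s(j_{\lceil ns\rceil}/n),\qquad B=B_n(s)=\{j:l_s<y_j<m_s\}.$$

**Lemma 3.** *Every subsequence has a further subsequence along which the following hold for almost every $s$, with $t=\lceil ns\rceil$.*

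*(a) The set $N_t$ differs in $o(n)$ nodes from*
$$\{j:y_j\le l_s\}\cup\{j\in B:\langle\phi_n(s)-F_s(j/n)\rangle<p_s\}.$$

*(b) All but $o(n)$ nodes of $B$ satisfy $x_j(t)=\tau_t-1+\langle(j_t-j)/n\rangle$.*

*(c) If $s\in\mathcal P$, then $F_s(j_{t+q}/n)=\phi_n(s)+qp_s+o(1)$ modulo one, for each fixed $q\ge 1$.*

*Proof.* *Step 1: nodes outside the pool.* Let $s\in(0,1)$ be a continuity point of $a$, so that $z_t^+/n\to a(s)$. Let $c$ be a subsequential limit of $\tau_t/n$. By Lemma 2, up to $o(n)$ nodes, $N_t$ contains $\{j:\rho_s(y_j)>c\}$ and is contained in $\{j:\rho_s(y_j)\ge c\}$. So $a(s)$ lies between the Lebesgue measures of $\{\rho_s>c\}$ and $\{\rho_s\ge c\}$.

If it lies strictly between them, then $s$ is pooled and these measures are $l_s$ and $m_s$. Otherwise $s$ is not pooled, and counting shows that $N_t$ differs from $\{j:y_j\le a(s)\}$ in $o(n)$ nodes. This proves (a) outside $B$. It also gives
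$$|N_t\cap B|=p_s|B|+o(n).$$
The same statements hold for $N_{t+q}$, with $q$ fixed.

*Step 2: the pool lies in a unit window.* Call a pair $i\in N_t$, $j\notin N_t\cup\{t\}$ *close* if $x_i(t-1)-x_j(t-1)<1$, and *far* otherwise. Fix $\delta>0$. By Lemma 1(b), the number of far pairs at distance at most $\delta n$, summed over all steps, is at most $n^2(\delta n+2)$. By Lemma 2, for each $s$ only $o(n^2)$ pairs in $B$ are at distance more than $\delta n$.

Integrate over $s$ and then let $\delta\to0$. The number of far pairs in $B$ at step $\lceil ns\rceil+q$, divided by $n^2$, tends to zero in $L^1(ds)$. Along a subsequence, it tends to zero for almost every $s$ and every fixed $q\ge0$.

*Step 3: the arc.* Fix such an $s\in\mathcal P$. Let $\delta_j=\langle(j_t-j)/n\rangle$, which is the fractional part of $x_j(t-1)-\tau_t$. A close pair $(i,j)$ straddles $\tau_t$, so
$$x_i(t-1)=\tau_t+\delta_i,\qquad x_j(t-1)=\tau_t-1+\delta_j,\qquad\delta_i<\delta_j.\tag{4}$$
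Both $B\cap N_t$ and $B\setminus N_t$ have size of order $n$. Hence all but $o(n)$ nodes of $B$ belong to a close pair, and (4) gives (b).

Let $E$ consist of the $|B\cap N_t|$ nodes of $B$ with the smallest $\delta_j$, and put $g=|E\setminus N_t|=|(B\cap N_t)\setminus E|$. A pair with one node from each of these two differences violates the last inequality in (4), so it is not close. Thus $g(g-1)=o(n^2)$, and $g=o(n)$.

The empirical distribution function of $\{j/n:j\in B\}$ converges uniformly to $F_s$. So the points $F_s(j/n)$, $j\in B$, are asymptotically uniform on the circle. Up to $o(n)$ nodes, $E$ is the arc of length $p_s$ that ends at $\phi_n(s)$. This proves (a).

*Step 4: the rotation.* By (b), the next step selects from $B$ the $p_s|B|$ nodes with the largest $\delta_j$, up to $o(n)$ nodes. They form the arc of length $p_s$ that starts at $\phi_n(s)$. By Step 3 applied to step $t+1$, they also form the arc of that length which ends at $F_s(j_{t+1}/n)$. Since $0<p_s<1$, the endpoints agree up to $o(1)$. This is (c) for $q=1$, and iteration gives the rest. ∎

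### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Every bi-degree sequence satisfies $\sum_{j\in U}d_j^-\le\sum_v\min(|U|,d_v^+)$, with equality when $U$ contains all nodes. Since $z$ is nearly graphical, $\Gamma_1\le0$ and $\Gamma_1(0)=\Gamma_1(1)=0$. Hence $\rho_1=0$. By Lemma 2, $\widehat G_n$ differs from the free run in $o(n^2)$ edges.

Let $\omega_n(s)=(s,y_{\lceil ns\rceil},\phi_n(s))$, and let $\nu_n$ be its law for uniform $s$. Write $\widehat A$ for the adjacency matrix of $\widehat G_n$. Lemma 3(a) and bounded convergence give
$$\iint\big|\widehat A_{\lceil ns\rceil,\lceil ns'\rceil}-W(\omega_n(s),\omega_n(s'))\big|\,ds\,ds'\to0.$$
Therefore $\operatorname{den}(H,\widehat G_n)-\operatorname{den}(H,\nu_n)\to0$. Pass to a subsequence with $\nu_n\to\nu$ weakly.

Fix $\delta>0$. By Lusin's theorem, there is a compact set $\mathcal K\subset(0,1)$ of measure at least $1-\delta$ on which $a$, $l$, $m$ and $\mathbf 1_{\mathcal P}$ are continuous. The closed set $\{s\in\mathcal K\}$ has the same mass under $\nu_n$ and $\nu$, so the restrictions of these measures to it also converge weakly.

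On this set, $W(\omega,\omega')$ is continuous unless $y'\in\{l_s,m_s\}$, or $y'$ is in the pool and $F_s(s')$ is an endpoint of the arc. For each $\omega$, these exceptions form a $\nu$-null set of $\omega'$, because $Y$ is uniform and $F_s(S)$ is uniform given $l_s<Y<m_s$. So, for $H$ with $k$ nodes,
$$\limsup|\operatorname{den}(H,\nu_n)-\operatorname{den}(H,\nu)|\le2k\delta.$$
Let $\delta\to0$. ∎

*Proof of Corollary 1.* We have $\mathbb E\pi(G_n)\ge(2\eta)^{50}-o(1)$, and the variance tends to zero. This gives the statement about $G_n$.

By (1), every subsequence has a further one along which the first two hypotheses of Theorem 1 hold almost surely. For each outcome, Condition 2 holds along further subsequences, by compactness. Since $\pi$ is a linear combination of subgraph densities, it suffices to show that the pattern has probability zero under $W$.

Order the five receivers so that $y_1<\dots<y_5$. For $k=2,3,4$, the sender of the pair $\{k,5\}$ links to receiver 5 but not to receiver 1. By (2), all five receivers then lie in its pool. Its out-neighbors among them are thus consecutive in the cyclic order of their first coordinates. So receiver 5 is adjacent in this cyclic order to each of the receivers 2, 3 and 4, which is impossible. ∎

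### A.4 Two further lemmas

The first lemma shows that the processing order has no local periodicity. We use the standard bound for sums of independent Bernoulli variables, which under Condition 1 gives
$$\max_{i,x}\mathbb P(z_i^+=x)=O(n^{-1/2}),\tag{5}$$
where $i$ is the original label.

**Lemma 4.** *Assume Condition 1. Attach nonrandom numbers $\xi_i$, $|\xi_i|\le1$, to the original labels. Let $\xi_{(t)}$ be the number attached to the $t$-th node processed, with $\xi_{(t)}=0$ for $t>n$. Let $D\subset(0,1)$ and $\theta:D\to[0,1]$ be measurable, with $\sin^2\pi\theta(s)\ge\gamma>0$. Then for every integer $K\ge1$,*
$$\limsup_n\,\mathbb E\int_D\Big|\frac1{K^2}\sum_{q=1}^{K^2}\xi_{(\lceil ns\rceil+q)}\,\chi(q\theta(s))\Big|\,ds\le\frac{C|D|}{\sqrt{\gamma K}},$$
*where $C$ is an absolute constant.*

*Proof.* The integrand is at most one, and it is Lipschitz in $\theta$ uniformly in $n$. By approximation, we may assume that $D$ is an interval and $\theta$ is constant.

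The keys $\zeta_i=-z_i^++i/(n+1)$ are independent, and the nodes are processed in increasing order of key. Let $R_i$ be the rank of $\zeta_i$, and let $\Lambda$ be the sum of the laws of the keys. Different keys have disjoint supports, so the atoms of $\Lambda$ are at most one. Cut the line into intervals, called cells, of $\Lambda$-mass in $[K,K+1]$. The last cell may be lighter. Let $M_J$ be the number of keys in the cell $J$, and put
$$T_J=\sum_{i:\,\zeta_i\in J}\xi_i\,\chi(\theta R_i).$$
Then $\mathbb EM_J^2\le CK^2$.

By (1), the mass of $\Lambda$ outside $[-n,1]$ is $o(n)$. So the cells longer than $n^{1/4}$ have total mass $o(n)$, and they contribute $o(n)$ to $\sum_J\mathbb E|T_J|$.

For any other cell, (5) gives $\mathbb P(\zeta_i\in J)\le1/2$ for all $i$, once $n$ is large. Condition on $\zeta_i=x<x'=\zeta_j$, both in $J$. Then $R_j-R_i-1$ is a sum of independent Bernoulli variables. Their means are at most $1/2$ and sum to at least $\Lambda((x,x'))-1$. Since $|1-u+u\chi(\theta)|\le e^{-\gamma u}$ for $0\le u\le1/2$, we get
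$$\mathbb E|T_J|^2\le\Lambda(J)+2\iint_{x<x',\ x,x'\in J}e^{-\gamma(\Lambda((x,x'))-1)}\,d\Lambda(x)\,d\Lambda(x')\le CK/\gamma .$$

A window of $K^2$ consecutive ranks consists of complete cells and at most two partial ones. A cell is complete in at most $K^2$ windows. It contains an endpoint of at most $2M_J$ windows. The integral is therefore at most
$$\frac1n\sum_J|T_J|+\frac2{nK^2}\sum_JM_J^2,$$
where the sums run over the cells that meet the relevant ranks.

By Hoeffding's inequality, with probability tending to one, the number of keys to the left of each cell is within $n^{2/3}$ of its mean. The relevant cells then belong to a nonrandom family of $|D|n/K+o(n)$ cells. Taking expectations over this family gives the result. ∎

The second lemma is deterministic. It bounds the range of the residuals. Let $\bar r(t)$ be their mean.

**Lemma 5.** *Let $\liminf t/n>0$. Suppose that there is a $t\times n$ matrix $P$ with entries in $[\eta,1-\eta]$, row sums $z_v^++o(n)$ and column sums $z_j^--\bar r(t)+o(n)$, uniformly in $v$ and $j$. Then $\max_jr_j(t)-\min_jr_j(t)\le C(\eta)$ for large $n$.*

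*Proof.* Fix an integer $Q>4/\eta^2$, and suppose that the range is at least $4Q$. By the pigeonhole principle, there is an integer $c$ such that $U=\{j:r_j(t)\ge c+4\}$ and $V=\{j:r_j(t)\le c\}$ are nonempty and omit $w\le n/Q$ nodes. We apply Lemma 1(c) in three cases.

If $|U|\le\eta n/2$, then every $N_v$ meets $V$, and so contains $U\setminus\{v\}$. A node $i$ of maximal residual has then received at least $t-1$ edges. But it has received at most $z_i^--\bar r(t)\le(1-\eta)t+o(n)$, a contradiction.

If $|V|\le\eta n/2$, then no $N_v$ is large enough to contain $U\setminus\{v\}$, so every $N_v$ misses $V$. A node $j$ of minimal residual has then received no edge. But it has received at least $z_j^--\bar r(t)\ge\eta t-o(n)$, a contradiction.

In the remaining case, $\sum_{j\in U}P_{vj}\le\min(|U|,z_v^+)-\eta^2n/2+o(n)$ for each $v$. The mean residual in $U$ is at least $\bar r(t)$. Hence
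$$\sum_{v\le t}|N_v\cap U|\le\sum_{j\in U}(z_j^--\bar r(t))\le\sum_{v\le t}\big(\min(|U|,z_v^+)-\eta^2n/2\big)+o(n^2).$$
This contradicts Lemma 1(c), because $w<\eta^2n/4$. ∎

### A.5 Proof of Theorem 2

For continuous $f,g$ bounded by one, an integer $k\ne0$ and a measurable set $D\subset\mathcal P$, put
$$Z_n(D)=\int_Dg(s)\,f(z^-_{\lceil ns\rceil}/n)\,\chi(k\phi_n(s))\,ds.$$
It suffices to prove that $Z_n(\mathcal P)\to0$ in probability. Indeed, along a subsequence this then holds almost surely, for all $k$ and a countable dense family of $f$ and $g$. Every limit $\nu$ in the proof of Theorem 1 then satisfies
$$\int_{\{s\in\mathcal P\}}g(s)f(b(y))\chi(k\phi)\,d\nu=0.$$
The discontinuities of $\mathbf 1_{\mathcal P}$ and $b$ cause no difficulty, since the first two marginals are asymptotically uniform and the first is exactly so. Thus, on $\{S\in\mathcal P\}$, the phase is uniform given $(S,b(Y))$. The kernel $W$ ignores the phase of an unpooled sender. By Remark 1, $\operatorname{den}(H,\nu)=\operatorname{den}(H,\nu_0)$.

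*Non-resonant frequencies.* Let $D=\{s\in\mathcal P:\sin^2(\pi kp_s)\ge\gamma\}$. By (1), we may replace $f(z^-_{\lceil ns\rceil}/n)$ by $\xi_{(\lceil ns\rceil)}$, where $\xi_i=f(\mathbb Ed_i^-/n)$.

Translation is continuous in $L^1$, both for $g\mathbf 1_D$ and for the $C[0,1]$-valued function $s\mapsto F_s$. Substitute $s+q/n$ for $s$ and use Lemma 3(c). For each fixed $q$, this gives
$$Z_n(D)=\int_Dg(s)\chi(k\phi_n(s))\,\xi_{(\lceil ns\rceil+q)}\,\chi(qkp_s)\,ds+o_p(1).$$
Average over $q\le K^2$, apply Lemma 4 with $\theta(s)=\langle kp_s\rangle$, and let $K\to\infty$. We obtain $Z_n(D)\to0$ in probability.

Letting $\gamma\to0$ gives the same conclusion for $D=\{s\in\mathcal P:kp_s\notin\mathbb Z\}$. This proves case (i). It also proves case (ii) for those $k$ with $kp\notin\mathbb Z$.

*Resonant frequencies in case (ii).* Now let $kp\in\mathbb Z$, and put $t=\lceil ns\rceil$. Lemma 5 applies with $P\equiv p$, so the $x_j(t)$ have bounded range. With Lemma 3(b), this shows that their mean is $\tau_t-1/2+o(1)$.

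On the other hand, step $v$ lowers this mean by exactly $(z_v^++\kappa)/n$. Also $\tau_t\equiv-\phi_n(s)$ modulo one. Therefore, in measure in $s$,
$$\phi_n(s)=c_n+\frac1n\sum_{v\le t}(z_v^++\kappa)+o(1)\pmod 1,\tag{6}$$
where $c_n$ does not depend on $s$.

Put $\vartheta_t=(k/n)\sum_{v\le t}(z_v^++\kappa-np)$. Since $z_j^-/n\to p$ uniformly in probability, it remains to show that $\sum_t\chi(\vartheta_t)=o_p(n)$ over any fixed interval of values of $t/n$.

We use the Kusmin–Landau inequality [see Mordell (1958)]. It states that if the increments of a real sequence $\vartheta_t$ are monotone and lie in $[\delta,1-\delta]$, then $|\sum_t\chi(\vartheta_t)|\le\cot(\pi\delta/2)$.

Our increments are monotone, because the $z_t^+$ are sorted. They are uniformly $o_p(1)$, by (1). By (5), only $O_p(n^{3/4})$ indices satisfy $|z_t^++\kappa-np|\le n^{1/4}$. The other indices form at most two intervals. On each, the increments have one sign and absolute value at least $n^{-3/4}$. After conjugation if necessary, the inequality bounds each of the two sums by $O(n^{3/4})$. The total is $O_p(n^{3/4})$. ∎

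### A.6 Proof of Theorem 3

We have $\Delta=O_p(\varsigma_n)=o_p(n)$. As before, we may argue deterministically, assuming that $\Delta=o(n)$ and $\|z-\mathbb Ed\|_\infty=o(n)$. Constants below depend only on $\eta$.

For $n-\sqrt n\le t\le n$, we have $\bar r(t)=o(n)$. Apply Lemma 5 with the first $t$ rows of the matrix $(\sigma(\alpha_i+\beta_j))$, arranged in processing order. The residuals have range at most $C$ at all these times.

Consider
$$\mathcal E(t)=\sum_{i<j}\big(|r_i(t)-r_j(t)|-1\big)_+ .$$
At step $t$, the pairs containing node $t$ increase $\mathcal E$ by at most $n$. Among the other pairs, call one *wide* if its residuals differ by at least two before the step. Each separated wide pair decreases $\mathcal E$ by one, and the remaining pairs leave it unchanged. Let $X$ be the number of separated wide pairs.

Let $c=r_{j_t}(t-1)$, and let $n_1$ count the nodes $j\ne t$ with $|r_j(t-1)-c|\ge2$. Selected nodes have residual at least $c$, and unselected nodes other than $t$ have residual at most $c$. So each of these $n_1$ nodes forms a separated wide pair with at least $\eta n-1$ nodes. This gives $X\ge n_1(\eta n-1)/2$.

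Every unseparated wide pair contains one of the $n_1$ nodes. There are therefore at most $n_1n=O(X)$ such pairs, and the range bound gives $\mathcal E(t-1)=O(X+n)$. Hence, for some $c_1>0$,
$$\mathcal E(t)\le(1-c_1)\,\mathcal E(t-1)+O(n).$$
Starting from $\mathcal E=O(n^2)$ at time $\lceil n-\sqrt n\rceil$, we conclude that $\mathcal E(n-1)=O(n)$.

At time $n-1$, the residuals sum to $z_n^+-\Delta\in[\eta n/2,(1-\eta/2)n]$. Since their range is bounded, the residuals are bounded. So at least $c_2n$ of them are $\ge1$ and at least $c_2n$ are $\le0$, for some $c_2>0$. Pairing the negative residuals with the first group, and those above one with the second, we get
$$\sum_jr_j(n-1)_-+\sum_j\big(r_j(n-1)-1\big)_+\le\frac{2\,\mathcal E(n-1)}{c_2n}=O(1).$$

The first $n-1$ nodes therefore lose $O(1)$ edges in total. Before the last step, the number of positive residuals is $z_n^+-\Delta+O(1)$. The last node thus sends
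$$\min(z_n^+,\,z_n^+-\Delta)+O(1)=z_n^+-\Delta_++O(1)$$
edges. Also $z_j^--\hat d_j^-=r_j(n)_+=O(1)$ for every $j$. This proves the first statement.

Finally, $\|z-d\|_\infty=O_p(\log n/\epsilon_n)=o_p(\varsigma_n)$. The variable $\Delta=\sum_ie_i^+-\sum_ie_i^-$ is a sum of $2n$ independent, identically distributed, centered terms, whose kurtosis is bounded because $\epsilon_n=O(1)$. Lyapunov's theorem shows that $\Delta/\varsigma_n$ is asymptotically standard normal, and the second statement follows. ∎
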